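\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,enumitem,hyperref}

\newtheorem{maintheorem}{Main Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\Tl}{\underline T}
\DeclareMathOperator{\law}{law}

\title{Strategic PAC Learnability under Transport Costs:\\ Finite Support or a Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Filmus, Moran, Nesterova, Rosenfeld and Shlimovich proved that strategic classification is PAC learnable whenever hypotheses and costs are definable in $\R_{\exp}$. Their theorem covers earth mover distance on a finite domain, and leaves open transport between continuous distributions. We show that the finiteness is necessary. Suppose that agents are mixtures of six affine images of a fixed tame distribution $\rho$ in dimension at least two, and that they pay the Wasserstein distance $W_p$ to move. For every $1\le p<\infty$, definable classes remain learnable if and only if $\rho$ has finite support. Otherwise Wasserstein balls have infinite VC dimension, and learning is impossible already for axis-parallel boxes, or for linear classifiers on a ball of features. For Gaussians and earth mover distance, a semialgebraic class becomes non-learnable with just two components in the plane, whereas nothing of the kind happens on the line. We then determine the price of restoring learnability. With a margin $\gamma$ in the agents' budget, every definable class over a dominated definable family of distributions can be learned from $O((\log(1/\gamma)+\log(1/\delta))/\varepsilon)$ examples, and this rate is optimal.
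\end{abstract}

\section{Introduction}

In strategic classification, those being classified know the decision rule and change their features as far as their budget allows~\cite{HMPW}. Often the features describe a distribution. Think of a regulator who certifies service providers according to where their capacity is located, with each provider summarized by the parameters of a mixture model. A provider who wants to be certified has to relocate capacity, and pays for the amount moved and the distance it travels. The cost of manipulation is then the earth mover distance, or more generally a Wasserstein distance.

Strategic behavior can make a learnable class non-learnable, but the standard examples are built for that purpose: arbitrary subsets are written into the hypotheses or into the neighborhoods. Filmus, Moran, Nesterova, Rosenfeld and Shlimovich~\cite{FMNRS} gave an explanation for the absence of natural examples. If the hypotheses and the neighborhoods are first-order definable in $\R_{\exp}$, then so is the strategic class, and its VC dimension is finite. This includes earth mover distance on a finite domain, which is the value of a linear program. They point out that their method does not reach transport between continuous distributions, where the program has infinitely many variables.

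It is tempting to regard this as a gap in the method. A Gaussian mixture has few parameters and an explicit density, and the Wasserstein distance is a continuous function of those parameters. Nor would a failure of definability decide the matter: the neighborhoods $\{y:|\sin(y-x)|\le 1/2\}$ are not definable in any o-minimal structure, yet their VC dimension is finite. This leaves the statistical question:
\emph{is a simple class of hypotheses, over a simple family of distributions, learnable when agents pay transport costs?}

\paragraph{A simple description is not enough.}
We answer this question negatively, and the answer does not depend on a special choice of distributions. Among mixtures of affine images of a tame distribution, in two or more dimensions, the finitely supported case is the \emph{only} one in which learnability is preserved. The hypotheses can be boxes, the ground metric is Euclidean, and all agents have the same budget.

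\paragraph{A margin restores learnability, at a logarithmic price.}
The obstruction comes from agents whose cost of acceptance is very close to their budget. If these two numbers differ by a margin $\gamma$, learning becomes possible for a very broad collection of distributional costs, whether or not the cost is definable. The role of the VC dimension is then played by $\log(1/\gamma)$, in both the upper and the lower bound.

\subsection{Overview of Main Results}

\begin{itemize}[leftmargin=1em]
\item \textbf{A dichotomy for transport costs.} For every $p$ and every dimension $d\ge2$, mixtures of six or more affine images of a tame distribution preserve learnability exactly when that distribution has finite support (Main Theorem~\ref{main:dichotomy}).
\item \textbf{The threshold for Gaussians.} Two components in two dimensions suffice for non-learnability if $p\ne2$. For $p=2$, one more component or one more dimension suffices. Learnability is preserved for $W_1$ on the line and for $W_2$ with one component (Main Theorem~\ref{main:gauss}).
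\item \textbf{Optimal rates with a margin.} With margin $\gamma$, a definable class can be replaced by a subclass of size polynomial in $1/\gamma$. The resulting sample complexity is tight (Main Theorem~\ref{main:margin}).
\end{itemize}

\subsection{Organization}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:main} states the results. Sections~\ref{sec:related}--\ref{sec:examples} contain related work, a discussion and examples. Section~\ref{sec:background} lists the known results that we use. The proofs occupy Sections~\ref{sec:spiral}--\ref{sec:proof3}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Transport costs.}
Fix $p\in[1,\infty)$, and let $|\cdot|$ be the Euclidean norm. For probability measures on $\R^d$,
\[
W_p(\mu,\nu)^p=\inf_\pi\int|u-v|^p\,d\pi(u,v),
\]
where $\pi$ ranges over the couplings of $\mu$ and $\nu$. The case $p=1$ is the earth mover distance. We write $P_\#\alpha$ for the image of a measure $\alpha$ under a map $P$.

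\paragraph{Strategic classification.}
Each point $x$ of an instance space $\cX\subseteq\R^l$ describes a distribution $\mu_x$, and we abbreviate $W_p(\mu_x,\mu_y)$ to $W_p(x,y)$. In the neighborhood system $\cN_r$, an agent $x$ can move to any $y\in\cX$ with $W_p(x,y)\le r$. We identify a hypothesis with its positive region $h\subseteq\cX$, and put
\[
h^{\cN_r}=\{x\in\cX:\ W_p(x,y)\le r\text{ for some }y\in h\},\qquad
\cH^{\cN_r}=\{h^{\cN_r}:h\in\cH\}.
\]
The budget only sets the unit of length in $\R^d$, so we work with $\cN=\cN_1$. A class is PAC learnable exactly when its VC dimension is finite~\cite{BEHW}.

\paragraph{Definability.}
An expansion of the real field is \emph{o-minimal} if its definable subsets of $\R$ are finite unions of points and intervals. A class is \emph{definable} if its members are obtained from one first-order formula by varying finitely many real parameters. It is \emph{semialgebraic} if the formula uses only arithmetic and comparisons.

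\section{Main results}\label{sec:main}

\subsection{A dichotomy for transport costs}

\begin{definition}[Templates]
A \emph{template} is a probability measure $\rho$ on $\R^d$ with finite moments of all orders. It is \emph{tame} if it is the image of the uniform distribution on some cube $(0,1)^n$ under a map definable in some o-minimal structure. It is \emph{spread} if one of its one-dimensional projections dominates a positive multiple of Lebesgue measure on an interval.
\end{definition}

Gaussians and uniform distributions on cubes are both tame and spread. Every tame template is either finitely supported or spread (Lemma~\ref{lem:tame}).

\begin{definition}[Mixture spaces]
Given a template $\rho$ and $k\ge1$, the \emph{mixture space} $\cX$ consists of the tuples $x=(w_i,v_i,A_i)_{i\le k}$, where the weights $w_i>0$ sum to one, $v_i\in\R^d$, and $A_i$ is an invertible $d\times d$ matrix. Such a tuple describes
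\[
\mu_x=\sum_{i=1}^k w_i\law(v_i+A_iZ),\qquad Z\sim\rho.
\]
The \emph{bounded mixture space} is $\cX_R=\{x\in\cX:|x|\le R\}$.
\end{definition}

\begin{maintheorem}[Transport costs preserve learnability only for finite support]\label{main:dichotomy}
Let $p\in[1,\infty)$, $d\ge2$, $k\ge6$ and $R\ge2k$. For a tame template $\rho$, the following are equivalent.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\rho$ has finite support.
\item $\cH^\cN$ is PAC learnable for every class $\cH$ on $\cX$ or $\cX_R$ that is definable in $\R_{\exp}$.
\item The $W_p$-balls of radius one in $\cX$ have finite VC dimension.
\item $\cH^\cN$ is PAC learnable when $\cH$ is the class of axis-parallel boxes on $\cX$.
\item $\cH^\cN$ is PAC learnable when $\cH$ is the class of halfspaces on $\cX_R$.
\end{enumerate}
Moreover, (b)--(e) fail for every spread template, tame or not.
\end{maintheorem}

Here is the idea for $p=1$. Place four thin components at the corners of a square, pointing toward its center and belonging alternately to $\mu$ and to $\nu$. A unit of mass then has two equally good destinations. If it switches to the other one, it displaces another unit, which switches in turn, and so on around the square. When the components are slightly tilted, this chain does not close up. It becomes a spiral, whose step we can make as small as we like.

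A little extra mass can now be passed along the spiral almost for free, provided that its destination is a whole number of turns away. Otherwise there is a penalty. Thus the transport cost tests whether a product $bn$ is close to an integer, where $b$ is encoded in $\mu$ and $n$ in $\nu$, and such tests shatter arbitrarily large sets. The penalty is tiny compared with the total cost. The main work is therefore to make all larger terms the same for all the pairs $(\mu,\nu)$ involved, which is done in Proposition~\ref{prop:embed}.

\subsection{The threshold for Gaussian mixtures}

For Gaussians, the extra mass can be supplied by a small change in the weights, and no additional components are needed.

\begin{maintheorem}[Two Gaussians in the plane suffice]\label{main:gauss}
Let $\cX$ be the space of $k$-component Gaussian mixtures in $\R^d$, and let $p\in[1,\infty)$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
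\item If $d,k\ge2$ and $(p,d,k)\ne(2,2,2)$, there is a semialgebraic class $\cH$ for which $\cH^\cN$ is not PAC learnable.
\item If $(p,d)=(1,1)$ or $(p,k)=(2,1)$, then $\cH^\cN$ is PAC learnable for every $\cH$ definable in $\R_{\exp}$.
\end{enumerate}
\end{maintheorem}

Thus, for $W_1$ and $k\ge2$, learnability is preserved exactly when $d=1$. For $W_2$ and $d\ge3$, it is preserved exactly when $k=1$. Part~(b) follows from classical formulas by the method of~\cite{FMNRS}, and is included to locate the threshold.

\subsection{Optimal rates with a margin}

\begin{definition}[Margin]
A distribution on $\cX\times\{0,1\}$ is \emph{realizable with margin $\gamma$} if, for some $h\in\cH$, almost every positive example lies in $h^{\cN_{1-\gamma}}$ and almost every negative example lies outside $h^{\cN_{1+\gamma}}$. Let $M_\gamma(\varepsilon,\delta)$ be the least number of examples from which some learner achieves error at most $\varepsilon$, with probability at least $1-\delta$, on every such distribution.
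\end{definition}

\begin{definition}[Dominated definable family]
A family $(\mu_x)_{x\in\cX}$ is a \emph{dominated definable family} if $\mu_x=G(x,\cdot)_\#\chi$, where $G\colon\cX\times\R^n\to\R^d$ is definable in an o-minimal structure, $\chi$ is any Borel probability measure on $\R^n$, and $|G(x,z)|\le E(z)$ for all $x,z$ and some $E\in L^p(\chi)$.
\end{definition}

Every bounded mixture space is such a family, with a semialgebraic $G$; see Section~\ref{sec:examples}.

\begin{maintheorem}[The price of a margin is logarithmic]\label{main:margin}
\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Consider a dominated definable family, and a class $\cH$ definable in the same structure. There is a constant $K$ such that for every $\gamma\in(0,1/2]$ there is a subclass $\cH_\gamma\subseteq\cH$ of size at most $\gamma^{-K}$ with the following property: for each $h\in\cH$, some $h'\in\cH_\gamma$ satisfies
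\[
h^{\cN_{r-\gamma}}\subseteq (h')^{\cN_r}\subseteq h^{\cN_{r+\gamma}}\qquad\text{for all }r\ge\gamma.
\]
Consequently $M_\gamma(\varepsilon,\delta)=O\bigl((K\log(1/\gamma)+\log(1/\delta))/\varepsilon\bigr)$.
\item Let $\rho$ be a spread template, $d\ge2$, $k\ge6$ and $R\ge2k$. For halfspaces on $\cX_R$ and all sufficiently small $\gamma,\varepsilon,\delta$,
\[
M_\gamma(\varepsilon,\delta)=\Theta\Bigl(\frac{\log(1/\gamma)+\log(1/\delta)}{\varepsilon}\Bigr),
\]
with constants depending only on $\rho,p,d,k,R$.
\end{enumerate}
\end{maintheorem}

The upper bound makes no attempt to define $W_p$. We cover the instance space by polynomially many sets of small $W_p$-diameter, all taken from one definable family, and count the ways in which a hypothesis can meet them.

\section{Related work}\label{sec:related}

\paragraph{Strategic learnability.}
Linear classifiers are learnable under a fixed seminorm cost, but need not be when each instance is assigned its own cost~\cite{SVXY}. Other negative results use specially chosen manipulation graphs~\cite{ZC} or specially chosen hypotheses~\cite{FMNRS}, the latter following a construction from robust learning~\cite{MHS}. The closest work to ours is~\cite{FMNRS}, to which the implication (a)$\Rightarrow$(b) of Main Theorem~\ref{main:dichotomy} is due. It warns that continuous transport costs need not be definable, but proves no lower bound for them. Quantitative tameness of $\R_{\exp}$ has since been strengthened considerably~\cite{BCN}. Our lower bounds show that no progress of this kind can extend the learnability theorem to transport costs.

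\paragraph{Balls and VC dimension.}
Fr\'echet and Hausdorff balls of polygonal curves with boundedly many vertices have finite VC dimension~\cite{DNPP}. In the other direction, one can construct a convex body in $\R^3$ whose translates have infinite VC dimension~\cite{NT}. Our last step, from near-integrality of products to shattering, is the familiar digit argument for the class $\operatorname{sign}\sin(ax)$.

\paragraph{Tameness and dynamics in optimal transport.}
Portales, Cazelles and Pauwels~\cite{PCP} proved that transport costs between a finitely supported measure and a compactly supported, globally subanalytic density are definable in an o-minimal structure. Alternating chains in transport plans are an established tool. They appear in the irrational rotation example of Ambrosio and Pratelli~\cite{AP}, and McCann and Rifford~\cite{MR} use them to study uniqueness of optimal plans. Our spiral is a chain of this kind. What we add is its realization by simple measures in the plane, with enough control of the optimal value to obtain shattering.

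\paragraph{Learning with tolerance.}
Allowing slack in the radius is an idea from adversarially robust learning, where upper bounds logarithmic in the slack are known for Euclidean balls and under doubling assumptions~\cite{APU,BHKYC}. Main Theorem~\ref{main:margin} concerns the strategic loss, assumes definability instead, and comes with a matching lower bound.

\section{Discussion}

\paragraph{Summary of results.}
For mixtures of a tame template, the restriction to finite support in~\cite{FMNRS} cannot be relaxed. Beyond it, on bounded mixture spaces, the sample complexity grows logarithmically with the precision to which the budget matters.

\paragraph{Limitations.}
The components in our lower bounds become thinner as the shattered set grows. We prove no lower bound for mixtures with uniformly well-conditioned matrices. The statement about halfspaces uses the curvature of the boundary of $\cX_R$. The constant $K$ in Main Theorem~\ref{main:margin} is not explicit.

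\paragraph{Open directions.}
We do not know what happens for $W_2$ between mixtures of two Gaussians in the plane, or for Gaussian mixtures with identity covariances. It is also open whether a margin suffices on the unbounded mixture space.

\section{Examples}\label{sec:examples}

\paragraph{Mixtures of shapes.}
If $\rho$ is uniform on a triangle, a square or a disk, then agents are mixtures of uniform distributions on triangles, parallelograms or ellipses. These templates are spread. Hence boxes are not strategically learnable, even though all densities involved are semialgebraic.

\paragraph{Restricted couplings.}
Delon and Desolneux~\cite{DD} compare Gaussian mixtures using only couplings that are themselves Gaussian mixtures. The resulting distance is given by a finite linear program whose costs are squared $W_2$ distances between components. It is semialgebraic, so it preserves learnability. By Main Theorem~\ref{main:gauss}, the choice between this distance and $W_2$ can decide whether a problem is learnable.

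\paragraph{Generative models.}
For $\cX_R$, let $\chi$ be the law of $(u,Z)$, where $u$ is uniform on $[0,1)$ and $Z\sim\rho$ is independent of it. Set $G(x,(u,z))=v_i+A_iz$ when $\sum_{j<i}w_j\le u<\sum_{j\le i}w_j$, and $G=0$ for $u\notin[0,1)$. This map is semialgebraic and bounded by $R(1+|z|)$, so Main Theorem~\ref{main:margin}(a) applies. It also applies to the output distributions of a ReLU or sigmoid network with fixed architecture, bounded weights and Gaussian input.

\section{Technical Background}\label{sec:background}

The structure $\R_{\exp}$ and its expansion by the Gaussian distribution function $\Phi$ are o-minimal~\cite{W96,W99}.

\begin{theorem}\label{thm:omin}
The following hold in every o-minimal expansion of the real field.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item A definable class has finite VC dimension~\cite{L}.
\item A definable map on $(0,1)^n$ is $C^1$ on each of finitely many connected open sets whose union has full measure~\cite{vdD}.
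\item For a definable family of continuous functions $\R\to\R$, there is $n$ such that each member is piecewise monotone with at most $n$ pieces~\cite{vdD}.
\item For every definable family $\mathcal F$ of subsets of $\R^l$, there are a definable family $\mathcal C$ and an exponent $e$ such that, given $n\ge2$ sets from $\mathcal F$, one can cover $\R^l$ by at most $n^e$ sets from $\mathcal C$, each contained in or disjoint from each of the given sets. This is distal cell decomposition~\cite{S,CS}.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:pac}
\leavevmode
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item For a probability measure, a class of VC dimension $v\ge1$ and $u\le1/2$, some set of $O((v/u)\log(1/u))$ points meets every member of measure greater than $u$~\cite{HW,BEHW}.
\item In the realizable setting, empirical risk minimization over $n$ hypotheses needs at most $O((\log n+\log(1/\delta))/\varepsilon)$ examples~\cite{BEHW}.
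\item Learning the class of all subsets of $N\ge2$ points requires $\Omega((N+\log(1/\delta))/\varepsilon)$ examples, for $\varepsilon\le1/8$ and $\delta\le1/100$~\cite{BEHW,EHKV}.
\end{enumerate}
\end{theorem}

We also use two elementary facts about transport. First, every coupling of $P_\#\alpha$ and $Q_\#\beta$ is the image of a coupling of $\alpha$ and $\beta$, obtained by sampling preimages from the conditional distributions. Hence
\begin{equation}\label{eq:lift}
W_p(P_\#\alpha,Q_\#\beta)^p=\inf_\pi\E_\pi|P-Q|^p,
\end{equation}
where $\pi$ couples $\alpha$ and $\beta$. Second, the formula for $\mu_x$ makes sense on the closure $\overline\cX$ of a mixture space, where zero weights and singular matrices are allowed. The function $W_p$ is continuous on $\overline\cX\times\overline\cX$, because $\mu_x$ is weakly continuous in $x$ and has a continuous $p$-th moment.

\section{Transport along a spiral}\label{sec:spiral}

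\subsection{A model problem}

Let $m=3$ if $p=d=2$, and $m=2$ otherwise. The space $\Omega=\Z_m\times\R$ consists of $m$ \emph{lines}. Given real \emph{shifts} $\theta=(\theta_j)_{j\in\Z_m}$ with sum $\Theta$, define
\[
c_\theta\bigl((i,s),(j,t)\bigr)=
\begin{cases}
(t-s)^2& i=j,\\
(t-s-\theta_j)^2& i=j+1,\\
+\infty&\text{otherwise.}
\end{cases}
\]
A \emph{spiral step} goes from $(j+1,s)$ to $(j,s+\theta_j)$ and costs nothing. After $m$ such steps a point is back on its own line, translated by $\Theta$. For measures $\alpha,\beta$ of equal mass on $\Omega$, put
\[
T_\theta(\alpha,\beta)=\inf_\pi\int c_\theta\,d\pi,\qquad
\Tl_\theta(\alpha,\beta)=\inf_\pi\int\min(c_\theta,1)\,d\pi,
\]
where $\pi$ ranges over their couplings.

\begin{lemma}[Lower bounds from invariants]\label{lem:invariant}
Let $\alpha,\beta$ be probability measures. If $f\colon\Omega\to[0,1]$ is $1$-Lipschitz on each line and $f(j+1,s)=f(j,s+\theta_j)$ for all $j,s$, then
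$\Tl_\theta(\alpha,\beta)\ge\bigl(\int f\,d\alpha-\int f\,d\beta\bigr)^2$.
\end{lemma}

\begin{proof}
The assumptions give $(f(\omega)-f(\omega'))^2\le\min(c_\theta(\omega,\omega'),1)$. Integrate against a coupling and apply Jensen's inequality.
\end{proof}

A \emph{route} consists of \emph{stops} $\omega_0,\dots,\omega_\ell\in\Omega$ and a finite measure $\xi$ on $\R$, its \emph{packet}. Write $|\xi|$ for the mass of $\xi$, and $\xi_{(i,s)}$ for its image under $u\mapsto(i,s+u)$. The \emph{load} of the route is $\sum_{j=0}^\ell\xi_{\omega_j}$, and its \emph{cost} is $|\xi|\sum_{j=1}^\ell c_\theta(\omega_{j-1},\omega_j)$.

\begin{lemma}[Upper bounds from routes]\label{lem:routes}
Suppose that finitely many routes have total load at most a finite measure $\zeta$. Then
\[
T_\theta\Bigl(\zeta+\sum_{\rm routes}\xi_{\omega_0},\ \zeta+\sum_{\rm routes}\xi_{\omega_\ell}\Bigr)
\]
is at most their total cost. If $\xi_{\omega_0}$ and $\xi_{\omega_\ell}$ are replaced in this expression by the point masses $|\xi|\delta_{\omega_0}$ and $|\xi|\delta_{\omega_\ell}$, the bound holds after adding $2\int u^2\,d\xi(u)$ for each route.
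\end{lemma}

\begin{proof}
For each step, couple $\xi_{\omega_{j-1}}$ with $\xi_{\omega_j}$ by using the same $u$ on both sides. This costs $|\xi|c_\theta(\omega_{j-1},\omega_j)$. The intermediate stops contribute the same measure to both marginals, and this measure is at most $\zeta$. Leave the rest of $\zeta$ in place. For the second claim, also couple $|\xi|\delta_{\omega_0}$ with $\xi_{\omega_0}$, and $\xi_{\omega_\ell}$ with $|\xi|\delta_{\omega_\ell}$. The measure common to both marginals is now the total load.
\end{proof}

\subsection{Realizing the model in Euclidean space}

The \emph{profile} of a measure on $\Omega$ is the list of its moments of orders $0,1,2,3$ on each line. A probability measure is \emph{balanced} if on each line it has mass $1/m$ and first moment zero.

\begin{proposition}[Embedding]\label{prop:embed}
Let $d\ge2$. There is a constant $C=C(p)$ with the following property. Let $B\ge2$, and let $\alpha,\beta$ be probability measures on $\Omega$ whose absolute moments of order $p+6$ are at most $B$. Suppose that
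\[
|\theta_j|\le B,\qquad \Theta\ge1/B,\qquad 1/B\le\tau\le1,\qquad 0<\lambda\le B^{-C}.
\]
Then there are maps $P,Q\colon\Omega\to\R^d$, affine on each line, such that $\mu=P_\#\alpha$ and $\nu=Q_\#\beta$ satisfy the following.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $T_\theta(\alpha,\beta)\le\tau/2$, then $W_p(\mu,\nu)\le1-\lambda^6$.
\item If $\Tl_\theta(\alpha,\beta)\ge2\tau$, then $W_p(\mu,\nu)\ge1+\lambda^6$. If in addition $\alpha$ is balanced, this bound holds for every translate of $\nu$ along the first basis vector $e_1$.
\item The map $P$ depends only on $\lambda$ and the profile of $\alpha$. The map $Q$ depends only on $\lambda,\theta,\tau$ and the two profiles. Their coefficients are semialgebraic functions of these data.
\item On each line, the intercepts of $P,Q$ have norm at most $2$ and their slopes have norm at most $\sqrt\lambda$.
\end{enumerate}
\end{proposition}

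Part~(iii) is what makes shattering possible: $\mu$ does not depend on $\theta$, and one $\nu$ serves all $\alpha$ with a given profile.

\begin{proof}
In this proof, $O(\cdot)$ hides a factor $B^{C'}$ with $C'$ depending only on $p$, and $C$ is chosen much larger than $C'$. Expectations refer to an arbitrary coupling of $(i,s)\sim\alpha$ and $(j,t)\sim\beta$, and all estimates are uniform in the coupling. A common translation of $s$ and $t$ preserves $c_\theta$, so we may assume $\E s=0$. The moments of order $p+6$ remain $O(1)$. Parts (iii) and (iv) can be read off from the formulas below.

When $m=2$, put $\sigma=(-1)^i$ and $\sigma'=(-1)^j$. Checking the four pairs $(i,j)$ gives
\begin{equation}\label{eq:identity}
c_\theta=s(\theta_j-2t)-\tfrac\Theta2\,\sigma\sigma's+\sigma\sigma'\bigl(\theta_jt-\tfrac12\theta_j^2\bigr)+\varphi(i,s)+\psi(j,t),
\end{equation}
where $\varphi=s^2-\frac12(\theta_0-\theta_1)\sigma s$ and $\psi=t^2-\theta_jt+\frac12\theta_j^2$. The numbers $\E\varphi$ and $\E\psi$ are determined by $\theta$ and the profiles.

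\paragraph{Case 1: $p\ne2$.}
We use only the first two coordinates of $\R^d$. Let $q=p/2$, and set
\[
U=\frac{\theta_j-2t}{q(q-1)\Theta}+u_0,\qquad V=\frac{\theta_jt-\theta_j^2/2}{q\Theta},
\]
with a constant $u_0=O(1)$ to be chosen. Define
\[
P(i,s)=\frac{\sigma}{\sqrt2}\Bigl(1+\lambda s,\ \frac{\lambda^3s}{p}\Bigr),\qquad
Q(j,t)=\frac{\sigma'}{\sqrt2}\bigl(-\lambda^3V,\ 1+\lambda^2U\bigr).
\]
For $z\in\R$, let $I(z)=\E|P-Q-ze_1/\sqrt2|^p$. Then $I(z)=\E F(X,Y)$, where
\[
F(X,Y)=\Bigl(\frac{(1+X)^2+(1+Y)^2}{2}\Bigr)^{q},\quad
X=\lambda s+\lambda^3\sigma\sigma'V-\sigma z,\quad
Y=\lambda^2U-\frac{\lambda^3\sigma\sigma's}{p}.
\]
Taylor expansion gives
\[
F=1+q(X+Y)+\tfrac{q^2}2(X^2+Y^2)+q(q-1)XY+F_3(X,Y)+O(\varrho^4+\varrho^{p+4}),
\]
where $F_3$ is a cubic form and $\varrho=|X|+|Y|$. The error bound holds on all of $\R^2$: it follows from smoothness for $\varrho\le1/2$, and from the growth of $F$ and of the polynomial otherwise. For $|z|\le\lambda$, the expected error is $O(\lambda^4)$.

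Let $c_3$ be the coefficient of $X^3$ in $F_3$. Using $\E s=0$, we obtain
\begin{align*}
I(0)=1&+\lambda^2\bigl(\tfrac{q^2}2\E s^2+q\E U\bigr)\\
&+\lambda^3\,\E\bigl[c_3s^3+q(q-1)sU+q\sigma\sigma'V-\tfrac12\sigma\sigma's\bigr]+O(\lambda^4).
\end{align*}
By~\eqref{eq:identity}, the last three terms in the square bracket sum to $(c_\theta-\varphi-\psi)/\Theta+q(q-1)u_0s$. The term containing $u_0$ has mean zero. Choose $u_0$ to solve the linear equation
\[
\tfrac{q^2}2\E s^2+q\E U+\lambda\Bigl(c_3\E s^3+\frac{\tau-\E\varphi-\E\psi}{\Theta}\Bigr)=0.
\]
This choice does not depend on the coupling, satisfies $u_0=O(1)$, and gives
\begin{equation}\label{eq:value}
I(0)=1+\frac{\lambda^3}{\Theta}(\E c_\theta-\tau)+O(\lambda^4).
\end{equation}
Since $\tau/\Theta\ge1/(2B^2)$, equations~\eqref{eq:lift} and~\eqref{eq:value} give (i) and the first claim in (ii).

If $\alpha$ is balanced, then $\E\sigma=\E\sigma s=0$. The same expansion now gives
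\[
I(z)=I(0)+\tfrac{q^2}2z^2+O(\lambda^2|z|+\lambda^4)\qquad(|z|\le\lambda).
\]
Hence $I(z)\ge I(0)-O(\lambda^4)$ on this interval, and $I(\pm\lambda)>I(0)$. As $I$ is convex, the lower bound holds for all $z\in\R$. This completes (ii).

\paragraph{Case 2: $p=2$.}
Put $M=1+|s|+|t|$. We first construct maps $P_0,Q_0$ that are affine on each line with coefficients $O(\lambda^{-1})$, and functions $\varphi,\psi$ that are quadratic on each line with coefficients $O(\lambda^{-2})$, such that $\tilde c=\varphi(i,s)+\psi(j,t)-2\langle P_0(i,s),Q_0(j,t)\rangle$ satisfies
\begin{equation}\label{eq:sandwich}
\min(c_\theta,1)-O(\lambda M^6)\le\tilde c\le c_\theta+O(\lambda M^6).
\end{equation}

If $d\ge3$, then~\eqref{eq:identity} gives $\tilde c=c_\theta$ for
\[
P_0=(s,\ \sigma s,\ \sigma),\qquad
Q_0=-\tfrac12\bigl(\theta_j-2t,\ -\tfrac\Theta2\sigma',\ \sigma'(\theta_jt-\tfrac12\theta_j^2)\bigr).
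\]

If $d=2$, then $m=3$. Identify $\R^2$ isometrically with the plane $\{y\in\R^{\Z_3}:y_0+y_1+y_2=0\}$. On this plane, the linear forms $L_i(y)=(\lambda^{-1}-\frac23)y_i-\frac13y_{i+1}$ satisfy
\begin{equation}\label{eq:forms}
L_{i+1}(y)-L_i(y)=\lambda^{-1}(y_{i+1}-y_i)+y_i.
\end{equation}
Define $P_0(i,s)$ by $\langle P_0(i,s),y\rangle=sy_i+L_i(y)$ for all $y$ in the plane. Put $J=\Theta/(3\lambda)$ and $H=(\theta_j-1)t-\theta_j^2/2$. Let $Q_0(j,t)$ be the point $y$ of the plane with
\[
y_j=J+t,\qquad y_{j+1}=J+t-\theta_j+\lambda H.
\]
The three numbers $J-\theta_j/\lambda$ sum to zero, so there are $o_j$ with $o_0=0$ and $o_{j+1}-o_j=J-\theta_j/\lambda$ for all $j\in\Z_3$. Set
\[
\varphi(i,s)=s^2+2Js+2o_i,\qquad \psi(j,t)=t^2+2L_j(Q_0(j,t))-2o_j.
\]
Substituting and using~\eqref{eq:forms}, we find
\[
\tilde c=
\begin{cases}
(t-s)^2& i=j,\\
(t-s-\theta_j)^2-2\lambda sH& i=j+1,\\
2\Theta\lambda^{-2}+O(\lambda^{-1}M^2)& i=j+2.
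\end{cases}
\]
In the last case, the leading term comes from $L_j-L_{j+2}=\lambda^{-1}(y_j-y_{j+2})+y_{j+2}$, where $y_j-y_{j+2}=3J+O(M)$. For every $A\ge0$ we have $A/\lambda\le\Theta\lambda^{-2}+\lambda A^3/\Theta^2$, as one sees by comparing $A$ with $\Theta/\lambda$. Taking $A=O(M^2)$ shows that $\tilde c\ge1-O(\lambda M^6)$ in the last case. This proves~\eqref{eq:sandwich}.

For any $d\ge2$, now let $P_1=P_0-\E P_0$ and $Q_1=Q_0-\E Q_0$. Then $\E|P_1-Q_1|^2=D+\E\tilde c$, where
\[
D=\E|P_1|^2+\E|Q_1|^2+2\langle\E P_0,\E Q_0\rangle-\E\varphi-\E\psi=O(\lambda^{-2})
\]
depends on the coupling only through the profiles. Define
\[
P=\lambda^2P_1,\qquad Q=\lambda^2Q_1+\sqrt{1-\lambda^4(D+\tau)}\;e_2.
\]
Since $P_1$ and $Q_1$ are centered, for every $z\in\R$ we have
\[
\E|P-Q-ze_1|^2=1+z^2+\lambda^4(\E\tilde c-\tau).
\]
Together with~\eqref{eq:lift} and~\eqref{eq:sandwich}, this gives (i) and (ii).
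\end{proof}

\section{Proof of Main Theorem~\ref{main:dichotomy}}

We prove the following quantitative statement, which will also give the lower bound in Main Theorem~\ref{main:margin}.

\begin{proposition}[Shattering with a singly exponential margin]\label{prop:shatter}
Let $\rho$ be a spread template, $d\ge2$, $k\ge6$ and $R\ge2k$. Let $\cH$ be the class of singletons on $\cX$, of boxes on $\cX$, or of halfspaces on $\cX_R$. There is a constant $C_1$ such that for every large $N$, with $\gamma=2^{-C_1N}$, there are instances $x_1,\dots,x_N$ and hypotheses $h_S\in\cH$, $S\subseteq[N]$, satisfying
\[
x_i\in h_S^{\cN_{1-\gamma}}\quad(i\in S),\qquad x_i\notin h_S^{\cN_{1+\gamma}}\quad(i\notin S).
\]
\end{proposition}

\begin{proof}
Write $\|u\|$ for the distance from $u$ to the nearest integer.

\paragraph{Step 1: the measures.}
Since $\rho$ is spread, there are an affine function $\Lambda\colon\R^d\to\R$ and $\kappa>0$ such that $\Lambda_\#\rho$ dominates $2m\kappa$ times Lebesgue measure on $[-2,4]$. For $0<\eta\le1/2$, let $\zeta$ be the measure equal to $\frac{1-\eta}m\Lambda_\#\rho$ on each line. On each line it dominates $\kappa$ times Lebesgue measure on $[-2,4]$. For $b\in[1,2]$, put
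\[
\alpha_b=\zeta+\frac{\eta}{2b^2}\bigl(\delta_{(0,b)}+\delta_{(0,-b)}\bigr)+\eta\Bigl(1-\frac1{b^2}\Bigr)\delta_{(0,0)},
\qquad
\beta=\zeta+\eta\,\delta_{(0,3)}.
\]
The moments of $\alpha_b-\zeta$ of orders $0,1,2,3$ are $\eta,0,\eta,0$. Thus \emph{all the measures $\alpha_b$ have the same profile}.

For a positive integer $n$, let $\theta(n)$ have all its shifts equal to $1/(mn)$. We claim that if the number $\Delta=5\eta/\kappa$ is less than $1/(2n)$, then
\begin{equation}\label{eq:twosided}
\Bigl(\frac{\eta\|bn\|}{4n}\Bigr)^2\le\Tl_{\theta(n)}(\alpha_b,\beta)\le T_{\theta(n)}(\alpha_b,\beta)\le\frac{5\eta^2\|bn\|}{\kappa n^2}+\frac{50\eta^3}{\kappa^2}.
\end{equation}
The lower bound follows from Lemma~\ref{lem:invariant} with $f(i,s)=\|ns+i/m\|/n$, since $\int f\,d(\alpha_b-\beta)=\eta\|bn\|/(b^2n)$.

\paragraph{Step 2: the upper bound.}
Consider the term of $\alpha_b-\zeta$ located at $(0,a)$, where $a\in\{0,b,-b\}$, and let $w_a$ be its mass. Let $a'\in[-2,2]$ be a nearest multiple of $1/n$ to $a$. Then $|a-a'|\le\|bn\|/n\le1/(2n)$.

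We carry this mass on $n$ routes, each with a packet of mass $w_a/n$ distributed uniformly on $[0,\Delta]$. Route $j\in[n]$ has three stages:
\begin{enumerate}[itemsep=0pt]
\item take spiral steps from $(0,a)$ to $(0,a+j/n)$;
\item slide along line $0$ to $(0,a'+j/n)$ in $\lceil n|a-a'|/\Delta\rceil$ equal steps;
\item take spiral steps to $(0,3)$.
\end{enumerate}
The last stage is possible because $a'+j/n$ is a multiple of $1/n$ not exceeding $3$. Only the slide has a cost. Its steps have length at most $\Delta/n$, so the sum of their squares is at most $|a-a'|\Delta/n$. All the routes together therefore cost at most $\eta\|bn\|\Delta/n^2$.

To bound the load, fix $a$ and an interval of length $\Delta$ on one line. On this line, the stops of a spiral stage are $1/n$ apart. So the spiral stages of all $n$ routes have at most $2n$ stops in the interval. Different slides are at least $1/(2n)>\Delta$ apart, so at most one meets the interval. If that slide has an intermediate stop, its steps have length at least $\Delta/(2n)$, and it has at most $2n+1$ stops in the interval. Altogether the interval contains at most $5n$ stops.

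Each stop contributes density $w_a/(n\Delta)$. Summing over $a$, the total load has density at most $5\eta/\Delta=\kappa$. It is supported in $[-2,4]$ on each line, so it is at most $\zeta$. Lemma~\ref{lem:routes} gives
$T_{\theta(n)}(\alpha_b,\beta)\le\eta\|bn\|\Delta/n^2+2\eta\Delta^2$,
which proves~\eqref{eq:twosided}.

\paragraph{Step 3: encoding subsets.}
Fix an even integer $L\ge4$, large in terms of $\kappa$. Put $n_0=L^N$, and for $i\in[N]$ and $S\subseteq[N]$ let
\[
b_i=1+L^{-i},\qquad n_S=n_0+\frac12\sum_{j\in[N]\setminus S}L^j\in[n_0,2n_0].
\]
Modulo one, $b_in_S$ equals $\frac12\sum_{j\notin S,\,j\le i}L^{j-i}$. Hence $\|b_in_S\|\le1/L$ if $i\in S$, and $\|b_in_S\|\ge1/4$ otherwise.

Set $\eta=n_0^{-3}$ and $\tau=\eta^2/(2048n_0^2)$. For large $L$ we have $\Delta<1/(4n_0)$, so~\eqref{eq:twosided} applies and gives
\begin{align*}
\Tl_{\theta(n_S)}(\alpha_{b_i},\beta)&\ge\Bigl(\frac{\eta}{32n_0}\Bigr)^2=2\tau&&(i\notin S),\\
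T_{\theta(n_S)}(\alpha_{b_i},\beta)&\le\frac{\eta^2}{n_0^2}\Bigl(\frac5{\kappa L}+\frac{50}{\kappa^2n_0}\Bigr)\le\frac\tau2&&(i\in S).
\end{align*}

\paragraph{Step 4: passing to mixtures.}
For large $N$, Proposition~\ref{prop:embed} applies to all these pairs with $B=1/\tau$ and $\lambda=B^{-C}=2^{-\Theta(N)}$. The profiles agree, so it yields a single map $P$ and maps $Q_S$ that do not depend on $i$.

The measure $P_\#\alpha_{b_i}$ is a mixture of $m$ affine images of $\rho$ and three point masses. A point mass is an affine image of $\rho$ with zero matrix. As $m+3\le k$, the measure is described by some $\bar x_i\in\overline\cX$. Likewise, $(Q_S)_\#\beta$ is described by some $\bar y_S\in\overline\cX$, using only $m+1$ components. We have
\begin{equation}\label{eq:gap}
W_p(\bar x_i,\bar y_S)\le1-\lambda^6\quad(i\in S),\qquad
W_p(\bar x_i,\bar y_S)\ge1+\lambda^6\quad(i\notin S).
\end{equation}
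Set the parameters of unused components to zero. By Proposition~\ref{prop:embed}(iv), for large $N$ all vectors $v_j$ have norm at most $3$ and all matrices have Frobenius norm at most $1$. So these points have squared norm at most $1+10k<R^2$. By changing the vector of an unused component, we can arrange that $|\bar y_S|=R$ without changing the measure.

\paragraph{Step 5: choosing hypotheses.}
Every neighborhood of $\bar y_S$ contains a nonempty member of $\cH$. For singletons and boxes, this holds because $\cX$ is dense in $\overline\cX$. For halfspaces, take $\{x\in\cX_R:\langle x,\bar y_S\rangle\ge R^2-u\}$ with $u>0$ small. Its points lie within $\sqrt{2u}$ of $\bar y_S$. It is nonempty because $\overline\cX$ is convex, contains points of norm less than $R$, and has $\cX$ as a dense subset.

Choose such an $h_S$ close to $\bar y_S$, and an instance $x_i$ close to $\bar x_i$. By continuity and~\eqref{eq:gap}, the conclusion holds for every $\gamma\le\lambda^6/2$.
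\end{proof}

\begin{lemma}\label{lem:tame}
A tame template is finitely supported or spread.
\end{lemma}

\begin{proof}
Let $\rho$ be the image of the uniform distribution under a definable map $g$, and apply Theorem~\ref{thm:omin}(ii). If the derivative of $g$ vanishes on all the open sets obtained, then $\rho$ has finite support. Otherwise some coordinate $g_j$ has nonzero gradient at a point of one of them. Near that point, $g_j$ is the first coordinate of a $C^1$ diffeomorphism onto a box. By a change of variables, its law dominates a positive multiple of Lebesgue measure on an interval.
\end{proof}

\begin{proof}[Proof of Main Theorem~\ref{main:dichotomy}]
Suppose that $\rho$ has finite support. A coupling of $\mu_x$ and $\mu_y$ is then a matrix of fixed size, and the relation $W_p(x,y)\le1$ is definable in $\R_{\exp}$ by quantifying over its entries. As in~\cite{FMNRS}, $\cH^\cN$ is definable, and (b) follows from Theorem~\ref{thm:omin}(i).

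Statement (b) implies (d) and (e). It also implies (c), since the strategic class of the singletons is the class of unit balls. By Proposition~\ref{prop:shatter}, each of (c), (d) and (e) fails when $\rho$ is spread. Lemma~\ref{lem:tame} completes the proof.
\end{proof}

\section{Proof of Main Theorem~\ref{main:gauss}}

\begin{proof}[Proof of part (a)]
The assumptions say that $d\ge2$ and $k\ge m$.

\paragraph{Step 1: detecting integers.}
Let $g$ be the standard Gaussian measure on $\R$. For $0<\eta\le1/(2m)$, put
\[
\alpha=\frac1m\sum_{i\in\Z_m}g_{(i,0)},\qquad
\beta=\alpha-\eta\,g_{(0,0)}+\eta\,g_{(-1,0)}.
\]
The measure $\alpha$ is balanced. For $y\ge0$, define shifts $\theta^y$ by $\theta_{-1}=-y$ and $\theta_0=1+y$, with $\theta_1=0$ if $m=3$. Their sum is $1$.

Apply Lemma~\ref{lem:invariant} with $f(0,s)=(1+\cos2\pi s)/(2\pi)$ and $f(j,s)=f(0,s+y)$ for $j\ne0$. Since $\int\cos2\pi(s+y)\,dg(s)=e^{-2\pi^2}\cos2\pi y$, we get
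\begin{equation}\label{eq:glower}
\Tl_{\theta^y}(\alpha,\beta)\ge\eta^2\Bigl(\frac{e^{-2\pi^2}(1-\cos2\pi y)}{2\pi}\Bigr)^2.
\end{equation}

In contrast, for each fixed integer $y\ge0$,
\begin{equation}\label{eq:gupper}
T_{\theta^y}(\alpha,\beta)=o(\eta^2)\qquad\text{as }\eta\to0.
\end{equation}
Indeed, one spiral step leads from $(0,0)$ to $(-1,-y)$, and $my$ further steps lead to $(-1,0)$. Give this route the packet $\xi=\eta\,g|_{[-s_0,s_0]}$, where $s_0=(\log(1/\eta))^{2/3}$. At a stop $(i,a)$, the density of $\xi_{(i,a)}$ with respect to $g_{(i,0)}$ is at most $\eta\exp(|a|s_0+a^2/2)$, which tends to zero. The stops do not depend on $\eta$. So for small $\eta$ the load is at most $\zeta=\alpha-\eta g_{(0,0)}$, and Lemma~\ref{lem:routes} transports $\zeta+\xi_{(0,0)}$ to $\zeta+\xi_{(-1,0)}$ at no cost. Send the remaining mass directly from $(0,s)$ to $(-1,s)$. This costs at most $2y^2\eta e^{-s_0^2/2}=o(\eta^2)$, proving~\eqref{eq:gupper}.

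\paragraph{Step 2: the hypothesis class.}
The formulas in Proposition~\ref{prop:embed} give measures $\mu=P_\#\alpha$ and $\nu_y=Q_\#\beta$, where $Q$ is the map for the shifts $\theta^y$. Both are mixtures of $m$ possibly degenerate Gaussians, and $\mu$ does not depend on $y$. Let $\Gamma\subseteq\overline\cX$ be the curve of parameters describing
\[
\nu_{az}\text{ translated by }Kze_1,\qquad 0\le z\le1,
\]
with the unused components set to zero. Let $h$ consist of the points of $\cX$ at Euclidean distance less than $u$ from $\Gamma$. Let $\cH$ be the class of all these sets as $(a,K,\eta,\tau,\lambda,u)$ varies, with $h=\emptyset$ where the formulas are undefined. By Proposition~\ref{prop:embed}(iii), $\cH$ is semialgebraic.

\paragraph{Step 3: shattering.}
Take distinct primes $n_1,\dots,n_N$, and put $z_i=1/n_i$ and $a_S=\prod_{i\in S}n_i$. Then $a_Sz_i$ is an integer exactly when $i\in S$. By~\eqref{eq:glower}, there are $c,\Delta\in(0,1)$, independent of $\eta$, such that
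\[
\Tl_{\theta^{a_Sz}}(\alpha,\beta)\ge2c\eta^2\qquad\text{whenever }i\notin S,\ z\in[0,1],\ |z-z_i|\le\Delta.
\]
By~\eqref{eq:gupper}, we can fix $\eta$ so that $T_{\theta^{a_Sz_i}}(\alpha,\beta)\le c\eta^2/2$ whenever $i\in S$. Put $\tau=c\eta^2$ and $K=6/\Delta$. Choose $\lambda$ small enough that Proposition~\ref{prop:embed} applies to $\theta^y$ for all $y\in[0,a_{[N]}]$.

Let $\bar x_i$ describe $\mu$ translated by $Kz_ie_1$, and let $\Gamma_S$ be the curve with $a=a_S$. If $i\in S$, the point of $\Gamma_S$ with $z=z_i$ is at $W_p$-distance at most $1-\lambda^6$ from $\bar x_i$. If $i\notin S$, every point of $\Gamma_S$ is at distance at least $1+\lambda^6$. For $|z-z_i|\le\Delta$, this is the translation statement in Proposition~\ref{prop:embed}(ii). For the other values of $z$, the means of the two measures differ by at least $K\Delta-4=2$, by part~(iv) of that proposition, and $W_p$ is at least the distance between the means.

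The curves are compact and $W_p$ is continuous. So if $u$ is small and the points $x_i\in\cX$ are close enough to $\bar x_i$, then $\cH^\cN$ shatters $x_1,\dots,x_N$.
\end{proof}

\begin{proof}[Proof of part (b)]
By Theorem~\ref{thm:omin}(i), it suffices to define $W_p$ in an o-minimal expansion of $\R_{\exp}$. Two Gaussians with means $v,v'$ and covariances $\Sigma,\Sigma'$ satisfy~\cite{GS}
\[
W_2^2=|v-v'|^2+\operatorname{tr}\bigl(\Sigma+\Sigma'-2(\Sigma^{1/2}\Sigma'\Sigma^{1/2})^{1/2}\bigr),
\]
which is semialgebraic. This settles $(p,k)=(2,1)$.

On the line, $W_1(x,y)=\int|F_x-F_y|$, where $F_x$ is the distribution function of $\mu_x$. An antiderivative of $F_x$ is
\[
I_x(t)=\sum_iw_i|A_i|\,\Psi\Bigl(\frac{t-v_i}{|A_i|}\Bigr),\qquad \Psi(u)=u\Phi(u)+\Phi'(u).
\]
So $W_1(x,y)$ is the total variation of $D=I_x-I_y$, and these functions form a family definable in $(\R_{\exp},\Phi)$. By Theorem~\ref{thm:omin}(iii), there is $n$ independent of $x,y$ such that
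$W_1(x,y)=\sup_{t_0<\dots<t_n}\sum_{j=1}^n|D(t_j)-D(t_{j-1})|$.
This expression is definable.
\end{proof}

\section{Proof of Main Theorem~\ref{main:margin}}\label{sec:proof3}

\begin{proof}[Proof of part (a)]
We may assume $E\ge1$. Put $M=(\int E^p\,d\chi)^{1/p}$ and $u=\gamma/(3M)$, and let $\chi'$ be the probability measure with density $E^p/M^p$ with respect to $\chi$. The constants below do not depend on $\gamma$.

\paragraph{Step 1: finitely many tests certify closeness.}
For $x,y\in\cX$, consider
\[
Z_{x,y}=\{z:|G(x,z)-G(y,z)|>uE(z)\}.
\]
These sets are the preimages of a fixed definable family under $z\mapsto(z,uE(z))$, so their VC dimension is bounded independently of $u$. By Theorem~\ref{thm:pac}(i), there is a set $Z_0$ of size $\gamma^{-O(1)}$ meeting every $Z_{x,y}$ with $\chi'(Z_{x,y})>u^p$. If $Z_{x,y}$ misses $Z_0$, then coupling $\mu_x$ and $\mu_y$ through the same $z$ gives
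\[
W_p(x,y)^p\le\int|G(x,z)-G(y,z)|^p\,d\chi\le M^pu^p+2^pM^p\chi'(Z_{x,y})\le\gamma^p.
\]

Consider the tests $G_j(x,z)\le t$ on $x$, where $z\in Z_0$, $j\in[d]$, and $t$ is a multiple of $uE(z)/d$ in $[-2E(z),2E(z)]$. There are $\gamma^{-O(1)}$ such tests, all from one definable family. If $x$ and $y$ agree on all of them, then $Z_{x,y}$ misses $Z_0$, and so $W_p(x,y)\le\gamma$.

\paragraph{Step 2: counting hypotheses.}
Apply Theorem~\ref{thm:omin}(iv) to the tests, and intersect the resulting sets with $\cX$. This covers $\cX$ by $\gamma^{-O(1)}$ cells of $W_p$-diameter at most $\gamma$. The cells come from a definable family that does not depend on $\gamma$.

The statement that $h$ meets a cell is thus a fixed definable relation between the parameters of $h$ and those of the cell. By Theorem~\ref{thm:omin}(i) and the Sauer--Shelah--Perles lemma, the set of cells met by $h$ takes at most $\gamma^{-K}$ values as $h$ ranges over $\cH$. Let $\cH_\gamma$ contain one hypothesis for each value. If $h$ and $h'$ meet the same cells, then every point of either is within $W_p$-distance $\gamma$ of a point of the other. The triangle inequality gives the required inclusions.

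\paragraph{Step 3: learning.}
If $h$ realizes the data distribution with margin $\gamma$, then $(h')^\cN$ has error zero. Apply Theorem~\ref{thm:pac}(ii) to the finite class $\cH_\gamma^\cN$.
\end{proof}

\begin{proof}[Proof of part (b)]
The upper bound is part~(a), applied to the generator in Section~\ref{sec:examples}. For small $\gamma$, Proposition~\ref{prop:shatter} gives $N=\lfloor\log_2(1/\gamma)/C_1\rfloor$ instances on which every labeling is realizable with margin $\gamma$. The lower bound follows from Theorem~\ref{thm:pac}(iii).
\end{proof}

\end{document}
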